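# Admissibility of blocking estimators under the Neyman-Rubin model with constant effects within blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the usual estimators of a single sample average treatment effect can be uniformly improved in mean squared error under balanced block randomization, when the effect is constant within each block and outcomes are otherwise arbitrary. With two treatments and no block of exactly three units, the difference-in-means estimator is admissible if and only if at most one block has odd size, while the Horvitz-Thompson estimator is always admissible. With $r$ treatments, the difference-in-means estimator is inadmissible whenever two block sizes exceed $2r$ and are not multiples of $r$.

## 1 Introduction

Since Neyman (1935), block designs have been analyzed with treatment assignment as the only source of randomness. Higgins, Sävje and Sekhon (2015) give such an analysis for $r$ treatments and blocks whose sizes may leave a *remainder* on division by $r$. They compute the variances of the difference-in-means and Horvitz-Thompson estimators of the sample average treatment effect (SATE). They also give variance estimators that are unbiased exactly when the effect is constant within each block. The two SATE estimators differ only when there are remainders, and the authors report that simulations then favor the difference in means. Sävje (2015) discusses the precision lost in blocks of odd size. Related work seeks to tighten the variance *bound* for a given estimator (Aronow et al., 2014; Harshaw et al., 2026).

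Less is known about whether the *estimator* can be improved. For unrestricted outcomes, the sample mean is admissible in finite population sampling (Joshi, 1965; Meeden and Ghosh, 1983). Sudijono et al. (2026) prove admissibility of the difference in means for binary outcomes under complete randomization into equal halves. The inadmissibility result of Stein (1956) concerns a vector of three or more means, as do its use in experiments (Dimmery et al., 2019) and its non-normal extensions in Fathi et al. (2022). Closest to our work are Brown (1990) and Spiess (2017). They show that least squares can be inadmissible for one regression coefficient when the design is random and the errors are normal with a common variance. Yates (1940) introduced the use of block totals to sharpen treatment contrasts.

We show that remainders alone produce such a phenomenon, in finite samples and with no covariates or distributional assumptions. When effects are constant within blocks, we prove the following.

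- If two blocks with more than $2r$ units have remainders, the difference in means is inadmissible (Theorem 7).
- It is admissible if no block has a remainder, if there is only one block, or if $r=2$ and only one block has a remainder (Theorem 3).
- The Horvitz-Thompson estimator is admissible if and only if $r=2$ or no block has a remainder (Theorem 4).
- For $r=2$ and many blocks of a common odd size of at least five, one estimator dominates the difference in means and, for outcomes within any prescribed bound, asymptotically matches the best linear combination of the two estimators (Theorem 8).

This settles admissibility for two treatments whenever no block has exactly three units. For the difference in means, we leave open the other designs, such as $r\ge3$ with exactly one remainder among several blocks. Our improved estimators may be biased and their constants are poor, so we offer them as existence results.

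## 2 Admissibility of blocking estimators

### 2.1 Notation and preliminaries

We follow the notation of Higgins et al. (2015). The $n$ units form $b$ blocks, block $c$ has $n_c\ge r$ units, and $(k,c)$ is its $k$th unit. Write $n_c=r\ell_c+z_c$ with $0\le z_c<r$. Block $c$ *has a remainder* if $z_c>0$.

#### 2.1.1 Balanced block randomization

An assignment is balanced in block $c$ if every treatment is given to $\ell_c$ or $\ell_c+1$ of its units. We draw uniformly from the assignments that are balanced in every block. The indicator that $(k,c)$ receives treatment $s$ is $T_{kcs}$, and $\#T_{cs}=\sum_kT_{kcs}$. The whole assignment is $T$. A *cell* is the set of units in one block that receive one treatment.

#### 2.1.2 Model for response: constant effects within blocks

Potential outcomes $y_{kcs}$ are fixed real numbers, and we observe $Y_{kc}=\sum_sy_{kcs}T_{kcs}$. Fix two treatments $s\ne t$. The model $\mathcal C$ consists of all populations with

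$$y_{kcs}=u_{kc}+a_c/2,\qquad y_{kct}=u_{kc}-a_c/2 \tag{1}$$

for some real $u_{kc}$ and $a_c$. Outcomes under other treatments are unrestricted. This is the equality case of Theorem 8 of Higgins et al. (2015).

#### 2.1.3 Estimators and admissibility

The SATE is $\delta=n^{-1}\sum_{c,k}(y_{kcs}-y_{kct})$. Let $w_c=n_c/n$, let $\bar Y_{cs}$ be the mean response in cell $(c,s)$, and put $D_c=\bar Y_{cs}-\bar Y_{ct}$. The two estimators are

$$\hat\delta_{\rm diff}=\sum_cw_cD_c,\qquad \hat\delta_{\rm HT}=\frac rn\sum_{c,k}(T_{kcs}-T_{kct})Y_{kc}.$$

A competing estimator may be any Borel function of $(T,Y)$. One estimator *dominates* another on a model if its mean squared error (MSE) is nowhere larger and somewhere smaller. An estimator is *admissible* if nothing dominates it. We may use auxiliary randomization in constructions, because averaging over it cannot increase the MSE.

If $\hat\delta$ has error $\varepsilon=\hat\delta-\delta$, subtracting a statistic $g$ lowers its MSE by

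$$\Delta(g)=\mathbb E(2\varepsilon g-g^2).\tag{2}$$

Some restriction such as (1) is needed for any uniform improvement.

**Lemma 1.** *If all potential outcomes are unrestricted, then $\hat\delta_{\rm diff}$ is admissible for every blocking.*

This follows from the argument of Meeden and Ghosh (1983), which we recall in Appendix A.

### 2.2 When the estimators cannot be improved

Write $\theta=(u,a)\in\mathbb R^{n+b}$.

**Lemma 2.** *Let $\hat\delta$ be an estimator. Suppose there are a symmetric positive semidefinite bilinear form $Q$ on $\mathbb R^{n+b}$ and, for each assignment $T$, a vector $h_T$ such that:*

1. *moving $\theta$ along $h_T$ does not change the responses observed under $T$;*
2. *the error of $\hat\delta$ under $T$ is $Q(h_T,\theta)$;*
3. *the span of the $h_T$ meets the null space of $Q$ in a space of dimension at most two.*

*Then $\hat\delta$ is admissible on $\mathcal C$.*

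The proof is in Appendix A. We now apply the lemma to both estimators.

**Theorem 3.** *The estimator $\hat\delta_{\rm diff}$ is admissible on $\mathcal C$ if no block has a remainder, if $b=1$, or if $r=2$ and exactly one block has a remainder.*

**Proof:** Let $\bar u_c$ be the mean of $u$ in block $c$, and take $Q(\theta,\theta)=\sum_{c,k}(u_{kc}-\bar u_c)^2$. Put

$$\alpha_c=\frac1{\#T_{cs}}+\frac1{\#T_{ct}},\qquad \beta_c=\frac12\Big(\frac1{\#T_{ct}}-\frac1{\#T_{cs}}\Big).$$

Let $h_T$ have coordinates

$$u_{kc}=w_c\Big(\frac{T_{kcs}}{\#T_{cs}}-\frac{T_{kct}}{\#T_{ct}}+\beta_c\Big),\qquad a_c=-w_c\alpha_c.$$

Conditions 1 and 2 follow by substitution into (1).

The linear map $\theta\mapsto(\bar u_c,a_c)_{c\le b}$ is injective on the null space of $Q$. It sends $h_T$ to $(w_c\beta_c,-w_c\alpha_c)_{c\le b}$. In the first case this image does not depend on $T$. In the second it lies in $\mathbb R^2$, and in the third it takes only two values. Condition 3 therefore holds in each case. ∎

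**Theorem 4.** *The estimator $\hat\delta_{\rm HT}$ is admissible on $\mathcal C$ if and only if $r=2$ or no block has a remainder.*

**Proof:** Without remainders, $\hat\delta_{\rm HT}=\hat\delta_{\rm diff}$ and Theorem 3 applies. For $r=2$, take $Q(\theta,\theta)=\sum u_{kc}^2$, and let $h_T$ have coordinates $u_{kc}=2(T_{kcs}-T_{kct})/n$ and $a_c=-4/n$. Conditions 1 and 2 of Lemma 2 hold. Condition 3 holds because the null space is $\{u=0\}$ and the $a$-coordinates of $h_T$ do not depend on $T$.

Now let $r\ge3$ and suppose some block has a remainder. Let $U_c$ be the set of units in block $c$ that receive $s$ or $t$. Then $\hat\delta_{\rm HT}=\sum_cw_cp_cH_c$, where

$$p_c=\frac{r|U_c|}{2n_c},\qquad H_c=\frac2{|U_c|}\sum_k(T_{kcs}-T_{kct})Y_{kc}.$$

Given the sets $U_c$, the $H_c$ are independent with means $a_c$.

Each $p_c$ has mean one, and it is nonconstant in a block with a remainder because $r\ge3$. So, with positive probability, all $p_c\ge1$ and some $p_c>1$. On that event, replace every $p_c$ by $2-p_c$. The conditional bias only changes sign. The conditional variance does not increase, and it decreases when the $u_{kc}$ are distinct. ∎

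### 2.3 Improving the difference-in-means estimator

#### 2.3.1 Block-level statistics

Consider a block with $n_c>2r$ and $z_c>0$. With positive probability, $U_c$ has $m_c=2\ell_c+1\ge5$ units. We condition on such a set $U_c$.

The randomization splits $U_c$ uniformly into a small cell of $\ell_c$ units and a large cell of $\ell_c+1$ units. An independent fair sign $\omega_c$ equals $1$ if the small cell receives $s$, and $-1$ otherwise. Let $e_c$ be the mean of $u$ in the small cell minus its mean in the large cell, and let $\xi_c=2\sum_{k\in U_c}u_{kc}$. By (1),

$$D_c=a_c+\omega_ce_c,\qquad X_c\equiv m_c(\bar Y_{cs}+\bar Y_{ct})=\xi_c+e_c.\tag{3}$$

Thus, because the cells have unequal sizes, the sum of the cell means carries information about the error in their difference.

We also need a measure of scale that stays unrelated to the mean of $e_c$ even when $u$ is skewed. Choose the small cell with probability $\ell_c/m_c$, and otherwise the large cell. Draw two distinct units uniformly from the chosen cell. Let $S_c$ be the absolute difference of their responses, and let $\rho_c$ be the range of $u$ on $U_c$. Then $(e_c,S_c)$ is independent of $\omega_c$, and both $|e_c|$ and $S_c$ are at most $\rho_c$.

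**Lemma 5.** *We have*

$$\mathbb E(e_c\mid S_c)=0,\qquad \mathbb E(e_c^2)=\frac{m_c}{2\ell_c(\ell_c+1)}\mathbb E(S_c^2).$$

*Moreover, there is a $\kappa\in(0,1)$, depending only on $\ell_c$, such that*

$$\mathbb P(S_c\ge\kappa\rho_c,\ |e_c|\ge\kappa\rho_c)\ge\kappa.$$

The proof is in Appendix B.

#### 2.3.2 Two blocks with remainders

Take two such blocks, numbered 1 and 2, and continue to condition on $U_1$ and $U_2$. Put

$$\xi_0=a_1+a_2,\qquad e_0=\omega_1e_1+\omega_2e_2,\qquad X_0=D_1+D_2=\xi_0+e_0.$$

The signs allow a scalar correction $g_0+\omega_1g_1+\omega_2g_2$ to act like shrinkage of the three-dimensional vector $(X_0,X_1,X_2)$. The difficulty is that $\rho_1$ and $\rho_2$ are unknown and unrelated, and an assignment with nearly constant cells can hide an arbitrarily large error. We therefore sort populations by scale and location.

A *box* $B$ is a list $(\tau_1,\tau_2;R_0,R_1,R_2)$ of integer powers of two with $R_j\ge\tau_j$ for $j=0,1,2$, where $\tau_0=\max(\tau_1,\tau_2)$. A population *lies in* $B$ if

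$$\tau_c/2<\rho_c\le\tau_c\quad(c=1,2),\qquad |\xi_j|\le R_j\quad(j=0,1,2).$$

We write $1_B$ for the indicator of this condition. Define

$$N_j=\frac{R_j}{\tau_j^2},\qquad G(B)=(N_0N_1N_2)^{5/9}\Big(\frac{\tau_0}{\min(\tau_1,\tau_2)}\Big)^{1/4},\qquad W(B)=G(B)\min_jN_j^{1/3}.$$

The next lemma produces any prescribed pattern of gains whose total cost, measured by $W$, is small enough.

**Lemma 6.** *There is a constant $K$, depending only on $\ell_1,\ell_2\ge2$, with the following property. Let $\alpha$ be a nonnegative function on boxes with $0<\|\alpha\|\equiv\sum_B\alpha(B)W(B)<\infty$. Then some Borel function $g$ of $(X_0,X_1,X_2,S_1,S_2,\omega_1,\omega_2)$ satisfies, for every population in $\mathcal C$,*

$$\mathbb E(e_0g)\ \ge\ \sum_B\alpha(B)1_B+\frac{\mathbb E(g^2)}{K\|\alpha\|}.$$

The proof is in Appendix B. Our main result follows.

**Theorem 7.** *Suppose two blocks each have more than $2r$ units and a remainder. Then $\hat\delta_{\rm diff}$ is dominated on $\mathcal C$ by an estimator whose MSE is strictly smaller whenever $u$ is nonconstant in both of these blocks.*

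*In particular, if $r=2$ and no block has exactly three units, then $\hat\delta_{\rm diff}$ is admissible on $\mathcal C$ if and only if at most one block has odd size.*

**Proof:** Number the two blocks 1 and 2. Multiplying the outcomes in block $c$ by $w_c$ preserves $\mathcal C$, so we may take $\hat\delta_{\rm diff}=\sum_cD_c$ and $\delta=\sum_ca_c$.

There are countably many boxes, so we can choose $\alpha$ positive everywhere with $K\|\alpha\|\le2$. If $|U_1|$ and $|U_2|$ are both odd, subtract the statistic $g$ of Lemma 6. Otherwise leave the estimator unchanged.

Condition on such $U_1$ and $U_2$. The errors from the other blocks have mean zero and are independent of $g$. By (2), the conditional MSE falls by

$$2\mathbb E(e_0g)-\mathbb E(g^2)\ge2\sum_B\alpha(B)1_B\ge0.$$

The sum is positive when $\rho_1,\rho_2>0$. This occurs with positive probability if $u$ is nonconstant in both blocks. The last assertion follows with Theorem 3. ∎

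#### 2.3.3 Many blocks with remainders

We now show that a uniform improvement can be large. Let $r=2$ and let all blocks have the same odd size $m=2\ell+1\ge5$. Define

$$\hat\delta_\lambda=\frac1b\sum_c(D_c-\lambda\omega_cX_c),\qquad v=\frac1b\sum_c\mathbb E(e_c^2),\qquad \Xi=\frac1b\sum_c\xi_c^2.$$

Then $\hat\delta_0=\hat\delta_{\rm diff}$ and $\hat\delta_{1/m^2}=\hat\delta_{\rm HT}$. So the $\hat\delta_\lambda$ are exactly the linear combinations of the two estimators with weights summing to one. By (3), they are unbiased, and

$$b\operatorname{Var}(\hat\delta_\lambda)=(1-\lambda)^2v+\lambda^2\Xi,\qquad \min_\lambda b\operatorname{Var}(\hat\delta_\lambda)=\frac{v\Xi}{v+\Xi},$$

with $0/0=0$.

**Theorem 8.** *Fix an odd $m\ge5$ and $M,\eta>0$. Let $r=2$ and let all blocks have size $m$. For all sufficiently large $b$, there is an estimator $\tilde\delta$ that dominates $\hat\delta_{\rm diff}$ on the whole of $\mathcal C$ and satisfies*

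$$b\,\mathbb E(\tilde\delta-\delta)^2\le\frac{v\Xi}{v+\Xi}+\eta$$

*for every population in $\mathcal C$ whose potential outcomes lie in $[-M,M]$.*

For example, if all $\xi_c=0$, outcomes are bounded by $M$, and $v$ stays away from zero, then the MSE can be made an arbitrarily small fraction of $\operatorname{Var}(\hat\delta_{\rm diff})=v/b$. The guaranteed gain is modest when $\Xi$ is large relative to $v$.

**Proof:** Assume $\eta<1$. Constants $C$ depend only on $m,M,\eta$. We use (2) with $\varepsilon=\sum_c\omega_ce_c$, and will set $\tilde\delta=\hat\delta_{\rm diff}-g/b$.

*A correction that almost dominates.* Let $A_c$ be $X_c$ clipped to $[-2mM,2mM]$. Clipping is nondecreasing and $\mathbb E(e_c)=0$, so $\mathbb E(e_cA_c)\ge0$.

Put $\hat v_c=mS_c^2/\{2\ell(\ell+1)\}$ if all responses in block $c$ lie in $[-M,M]$, and $\hat v_c=-2M^2$ otherwise. Then $|\hat v_c|\le2M^2$, and

$$\mathbb E(\hat v_c)\le\mathbb E(e_cA_c).\tag{4}$$

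Indeed, if all potential outcomes in the block lie in $[-M,M]$, both sides equal $\mathbb E(e_c^2)$ by Lemma 5. Otherwise an outlying value is observed with probability at least $1/2$, and the left side is at most zero.

Draw a simple random sample $I$ of $\lceil\sqrt b\rceil$ blocks. For $0\le\lambda\le1$, put

$$\hat J(\lambda)=\frac1{|I|}\sum_{c\in I}(2\lambda\hat v_c-\lambda^2A_c^2),\qquad J(\lambda)=\mathbb E\hat J(\lambda).$$

Let $\hat\lambda$ maximize $\hat J$ if $\max\hat J\ge\eta$, and let $\hat\lambda=0$ otherwise. Set $g_*=\hat\lambda\sum_{c\notin I}\omega_cA_c$.

Given $I$ and the data in those blocks, the conditional mean of $2\varepsilon g_*-g_*^2$ is

$$\sum_{c\notin I}\{2\hat\lambda\,\mathbb E(e_cA_c)-\hat\lambda^2\mathbb E(A_c^2)\}.\tag{5}$$

This is zero if $\hat\lambda=0$ and is always at least $-Cb$. By (4), it is also at least $bJ(\hat\lambda)-4M^2|I|$.

Apply the inequalities of Hoeffding (1963) for bounded independent variables and for sampling without replacement. They give $\sup_\lambda|\hat J-J|\le\eta/2$, except with probability at most $Ce^{-\sqrt b/C}$. On this event, and for large $b$, (5) is at least $b\max(0,\max J-3\eta/2)$. Hence, throughout $\mathcal C$ and for large $b$,

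$$\Delta(g_*)\ge-\zeta_b,\qquad \Delta(g_*)\ge b(\max J-2\eta),\qquad\text{where }\zeta_b=Cbe^{-\sqrt b/C}.\tag{6}$$

*Removing the remaining loss.* Suppose $\Delta(g_*)<0$. Then $\hat\lambda>0$ for some realization, in which the average of $\hat v_c$ over $I$ is at least $\eta/2$. For large $b$, at least two blocks then have $\hat v_c\ge\eta/4$. By (3), each of them satisfies

$$\rho_c\ge\sqrt\eta/2,\qquad |\xi_c|\le2mM+\rho_c,\qquad |a_c|\le2M+\rho_c.$$

So this pair of blocks lies in a box with $\tau_1,\tau_2\ge\sqrt\eta/2$ and $R_j=L\tau_j$, where $L$ is a power of two depending only on $m,M,\eta$.

Let $\mathcal F$ be the family of these boxes. On $\mathcal F$,

$$W(B)=L^2\tau_0^{-43/36}\min(\tau_1,\tau_2)^{-29/36},$$

so $\sum_{B\in\mathcal F}W(B)\le C$. Apply Lemma 6 with $\alpha=\zeta_b1_{\mathcal F}$ to every pair of blocks, and let $h$ be the sum of the resulting statistics. By the Cauchy-Schwarz inequality,

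$$\mathbb E(\varepsilon h)\ge\zeta_b\nu+\frac{\mathbb E(h^2)}{Cb^2\zeta_b},$$

where $\nu$ counts the pairs that lie in a box of $\mathcal F$.

Take $g=(1-\eta)g_*+h$. Convexity gives $g^2\le(1-\eta)g_*^2+h^2/\eta$. Since $b^2\zeta_b\to0$, for large $b$ we obtain

$$\Delta(g)\ge(1-\eta)\Delta(g_*)+2\zeta_b\nu.$$

By (6), this is positive when $\nu\ge1$. When $\nu=0$ we showed that $\Delta(g_*)\ge0$. This proves domination.

If all outcomes lie in $[-M,M]$, then $\max J=v^2/(v+\Xi)$ and $v\le2M^2$. By (6),

$$b\,\mathbb E(\tilde\delta-\delta)^2=v-\frac{\Delta(g)}b\le\frac{v\Xi}{v+\Xi}+(2M^2+2)\eta.$$

Rescaling $\eta$ completes the proof. ∎

## Appendices

## A Proof of Lemmas 1 and 2

**Lemma 1.** Suppose $\hat\delta_{\rm diff}-g$ never has a larger MSE than $\hat\delta_{\rm diff}$, and $g\not\equiv0$. For a data set, count the distinct responses in each of the $2b$ cells $(c,s)$ and $(c,t)$, and add the counts. Among data sets with $g\ne0$, choose one with the smallest total. Fix the potential outcomes under other treatments consistently with it.

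Put a prior on the remaining outcomes, independently over the $2b$ vectors $(y_{kcs})_k$ and $(y_{kct})_k$. Each vector takes exactly the values seen in its cell in the chosen data set. It has weight proportional to $\prod_x(\nu_x-1)!$, where $\nu_x$ is the multiplicity of the value $x$.

If the data omit one of these values, then $g=0$ by minimality. Otherwise, the posterior for the unobserved entries of each vector is a Pólya urn started from its observed entries, and the posterior mean of $\delta$ is $\hat\delta_{\rm diff}$. The prior average of (2) therefore equals minus the prior average of $\mathbb E(g^2)$. This is negative, a contradiction. ∎

**Lemma 2.** We use the method of Blyth (1951). The treatment of null sets adapts an idea of Joshi (1965).

Suppose $\Delta(g)\ge0$ on $\mathcal C$. Fix arbitrary outcomes under the other treatments, and let $g_T(\theta)$ be the value of $g$ under assignment $T$. By condition 1, $g_T$ is constant along $h_T$. By condition 2,

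$$\sum_Tg_T(\theta)^2\le2\sum_TQ(h_T,\theta)g_T(\theta).\tag{7}$$

In particular, each $g_T$ grows at most linearly.

Suppose some $g_T(\theta_0)\ne0$, and let $H$ be the span of all the $h_T$. Consider the affine subspaces of $\theta_0+H$ on which some $g_T$ is nonzero on a set of positive Lebesgue measure. A point carries unit mass, so $\{\theta_0\}$ is one. Choose such a subspace $\Theta$ of maximal dimension.

Call $T$ *active* if $g_T$ is not almost everywhere zero on $\Theta$. For active $T$, the vector $h_T$ is parallel to $\Theta$, since otherwise $\Theta+\mathbb Rh_T$ would contradict maximality. Almost everywhere on $\Theta$, (7) holds with sums over active $T$ only.

Choose affine coordinates $(x,x')$ on $\Theta$ so that $x\in\mathbb R^d$ runs along the null directions of $Q$ parallel to $\Theta$. By condition 3, $d\le2$. The function $\pi=\exp\{-Q(\theta,\theta)/2\}$ depends only on $x'$, and is a multiple of a nondegenerate Gaussian density in $x'$.

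Let $f(x)$ be smooth with compact support. For active $T$, integration by parts along lines parallel to $h_T$ gives

$$\int_\Theta Q(h_T,\theta)g_Tf^2\pi=2\int_\Theta g_Tf(\partial_{h_T}f)\pi.$$

Integrate (7) against $f^2\pi$ and apply the Cauchy-Schwarz inequality:

$$\sum_{T\text{ active}}\int_\Theta g_T^2f^2\pi\le16\sum_{T\text{ active}}\int_\Theta(\partial_{h_T}f)^2\pi\le C\int_{\mathbb R^d}|\nabla f|^2.$$

Take $f(x)=\varphi(\log(1+|x|^2)/L)$, where $\varphi$ is smooth, equals one near zero, and vanishes beyond one. As $L\to\infty$, we have $f\to1$, and the right side is $O(1/L)$ because $d\le2$. By Fatou's lemma no $T$ is active, a contradiction. Hence $g\equiv0$. ∎

## B Proof of Lemmas 5 and 6

**Lemma 5.** We drop the block index. By symmetry, the selected pair is uniform on the pairs in $U$ and is independent of which cell was chosen.

Given the pair, each of its members is therefore in the small cell with probability $\ell/m$. The other units are exchangeable, and the inclusion probabilities sum to $\ell$. So every unit has conditional inclusion probability $\ell/m$, and $e$ has mean zero given the pair. Since the pair determines $S$, the first identity follows.

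Let $\sigma^2$ be the variance of $u$ on $U$, with divisor $m-1$. Then $\mathbb E(S^2)=2\sigma^2$ and $\mathbb E(e^2)=\{1/\ell+1/(\ell+1)\}\sigma^2$, which gives the second identity.

For the last assertion, let $u$ be nonconstant. Exchanging two units with different values between the cells changes $e$, so some split has $e\ne0$. If both of its cells are constant, exchange one unit from each. This makes both cells nonconstant and multiplies $e$ by $1-1/\ell-1/(\ell+1)$, which is positive because $\ell\ge2$.

Thus the maximum of $\min(S,|e|)$, over splits and pairs within a cell, is positive. It is continuous in $u$, so it is bounded away from zero on the compact set $\{\min u=0,\ \max u=1\}$. Each split and pair has a positive probability that depends only on $\ell$. Translating and rescaling $u$ finishes the proof. ∎

**Lemma 6.** For each box, we build a statistic that gains on that box and may lose on certain others. We show that the losses cost less than the gain. We then repair them in turn and sum the resulting series.

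Take $\kappa$ valid in Lemma 5 for both blocks. Let $q\ge4$ be a power of two, to be chosen in terms of $\kappa$. Define

$$V(B)=G(B)\min(N_0/q,\ N_1,\ N_2)^{1/3}\le W(B),$$

and let $j=j(B)\in\{0,1,2\}$ be an index attaining this minimum. Since $G(B)\ge\min(N_0/q,N_1,N_2)^{5/3}$,

$$V(B)\ge N_j^2/q^2.\tag{8}$$

*Step 1: the statistic for one box.* Let $\psi$ be the odd, piecewise linear function that rises from $0$ to $1$ on $[0,4]$, returns to $0$ on $[4,4+q]$, and vanishes afterwards. Let $\chi$ equal $1$ on $[-3,3]$, vanish outside $[-4,4]$, and be linear in between. With $\omega_0=1$, put

$$f_B=\omega_j\,\psi(X_j/R_j)\prod_{i\ne j}\chi(X_i/R_i)\prod_{c=1}^2 1\{S_c\ge\kappa\tau_c/2\}.$$

Let $q_j=q$, and let $q_i=1$ for $i\ne j$. The *successors* of $B$ are the boxes $B'$ with

$$\tau'_c\ge\kappa\tau_c/2\quad(c=1,2),\qquad R'_i=8\max(q_iR_i,\tau'_i)\quad(i=0,1,2).$$

There is one successor for each allowed pair of scales. Primes refer to $B'$ below.

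A population with scales $\tau'$ has $S_c\le\tau'_c$ and $|X_i-\xi_i|=|e_i|\le2\tau'_i$. Hence $f_B$ is identically zero unless the population lies in a successor of $B$. A population in $B$ lies in the successor with $\tau'=\tau$.

We claim that

$$\mathbb E(e_0f_B)\ge\frac{\kappa^4}{16N_j}1_B-32\sum_{B'}\Big(\frac1{N'_j}+\frac1{N'_0}\Big)1_{B'},\tag{9}$$

where the sum is over successors. It suffices to consider a population in a successor $B'$. Put

$$Z=e_j\{\psi((\xi_j+e_j)/R_j)-\psi(\xi_j/R_j)\}.$$

Since $|\psi|\le1$ and its slopes are at least $-1/q$,

$$Z\ge-\min\Big(\frac{e_j^2}{qR_j},\,2|e_j|\Big)\ge-\frac{4\tau_j'^2}{\max(qR_j,\tau'_j)}=-\frac{32}{N'_j}.\tag{10}$$

Suppose first that $j=0$. Write $f_B=A\psi(X_0/R_0)$, where $A\in[0,1]$ does not involve the signs. Then $\mathbb E(Ae_0)=0$, so $\mathbb E(e_0f_B)=\mathbb E(AZ)$.

Suppose next that $j=1$; the case $j=2$ is symmetric. Replace $\chi(X_0/R_0)$ in $f_B$ by $\chi(\xi_0/R_0)$. This changes $e_0f_B$ by at most

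$$|e_0|\min(|e_0|/R_0,\,1)\le32/N'_0.$$

The modified statistic is $A\omega_1\psi(X_1/R_1)$, where $A\in[0,1]$ is a function of $(S_1,S_2,e_2)$. Multiplying by $e_0$ and averaging over the signs leaves $\mathbb E\{Ae_1\psi(X_1/R_1)\}$. By Lemma 5 and independence of the blocks, $\mathbb E(Ae_1)=0$, so this equals $\mathbb E(AZ)$.

With (10), these two cases prove (9) for populations outside $B$.

For a population in $B$, we have $|X_i|\le3R_i$ for all $i$. Every factor $\chi$ equals one, so the replacement has no effect and $A$ is the product of the two indicators. Also $Z=e_j^2/(4R_j)$, and the average of $e_0^2$ over the signs is $e_1^2+e_2^2$. The event in Lemma 5 occurs in both blocks with probability at least $\kappa^2$. Therefore

$$\mathbb E(e_0f_B)=\mathbb E(AZ)\ge\kappa^2\,\frac{(\kappa\tau_j/2)^2}{4R_j}=\frac{\kappa^4}{16N_j}.$$

This proves (9).

Now put $F_B=16\kappa^{-4}N_jf_B$. For successors $B'$, define

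$$P(B,B')=512\kappa^{-4}N_j\Big(\frac1{N'_j}+\frac1{N'_0}\Big),$$

and let $P(B,B')=0$ otherwise. Then

$$\mathbb E(e_0F_B)\ge1_B-\sum_{B'}P(B,B')1_{B'}.\tag{11}$$

Every successor has $N'_j\le32qN_j/\kappa^2$, so $P(B,B')\ge16/(q\kappa^2)$. Together with (8) and $|f_B|\le1$, this gives a constant $C_0=C_0(\kappa,q)$ such that

$$\mathbb E(F_B^2)\le C_0V(B)\sum_{B'}P(B,B')1_{B'}.\tag{12}$$

*Step 2: the losses cost less than the gain.* We show that, for large $q$ and every box $B$,

$$\sum_{B'}P(B,B')V(B')\le V(B)/4.\tag{13}$$

Let $\Phi_i(\tau')=G(B')(N'_i)^{-2/3}$, extended by the same formulas to all positive real $\tau'_1,\tau'_2$. Then

$$\log\Phi_i=-\tfrac19\log N'_i+\tfrac59\sum_{l\ne i}\log N'_l+\tfrac14|\log\tau'_1-\log\tau'_2|.$$

Each $\log N'_l$ has slope $-2$ or $-1$ as a function of $\log\tau'_l$. Consider the slope of $\log\Phi_i$ in $\log\tau'_c$, for $c=1$ or $2$.

- If $\tau'_c$ is the smaller scale, only $N'_c$ and the last term vary. The slope is at most $\frac29-\frac14=-\frac1{36}$.
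- If $\tau'_c$ is the larger scale, $N'_c$, $N'_0$ and the last term vary. At most one of $c$ and $0$ equals $i$, so the slope is at most $\frac29-\frac59+\frac14=-\frac1{12}$.

The slope is always at least $-3$. Hence

$$\Phi_i(\tau')\le\Phi_i(\tau)\prod_{c=1}^2\max\{(\tau'_c/\tau_c)^{-1/36},\,(\tau'_c/\tau_c)^{-3}\}.$$

At $\tau'=\tau$ we have $N'_l=8q_lN_l$. Summing geometric series over the powers of two $\tau'_c\ge\kappa\tau_c/2$ gives

$$\sum_{B'}\Phi_i(\tau')\le C_1q^{5/9}G(B)(q_iN_i)^{-2/3},\tag{14}$$

where $C_1$ depends only on $\kappa$.

By the definition of $V$, we have $V(B')/N'_i\le\Phi_i(\tau')$ for $i=1,2$, and $V(B')/N'_0\le q^{-1/3}\Phi_0(\tau')$. Taking $i=j$ in (14) yields, for each possible value of $j$,

$$N_j\sum_{B'}\frac{V(B')}{N'_j}\le C_1q^{-1/9}V(B).$$

If $j\ne0$, then $N_j\le N_0/q$. Taking $i=0$ in (14) then yields

$$N_j\sum_{B'}\frac{V(B')}{N'_0}\le C_1q^{2/9}\Big(\frac{N_j}{N_0}\Big)^{2/3}V(B)\le C_1q^{-4/9}V(B).$$

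The left side of (13) is therefore at most $1024\kappa^{-4}C_1q^{-1/9}V(B)$. We fix $q$ large enough that (13) holds.

*Step 3: summing the repairs.* Regard $\alpha$ as a row vector and set $\beta=\sum_{l\ge0}\alpha(2P)^l$. By (13),

$$\beta=\alpha+2\beta P,\qquad \sum_B\beta(B)V(B)\le2\|\alpha\|.$$

Define $g=\sum_B\beta(B)F_B$.

Fix a population. If $\rho_1\rho_2=0$, then every $F_B$ and every $1_B$ vanishes, and there is nothing to prove. Otherwise, all boxes containing the population have the same scales. Since $N_i\ge1/\tau_i$, the function $V$ is bounded away from zero on these boxes. Thus $\sum_B\beta(B)1_B$ is finite, and so is

$$\Lambda=\sum_B(\beta P)(B)1_B.$$

By the Cauchy-Schwarz inequality and (12),

$$\mathbb E\Big(\sum_B\beta(B)|F_B|\Big)^2\le2\|\alpha\|\sum_B\beta(B)\frac{\mathbb E(F_B^2)}{V(B)}\le2C_0\|\alpha\|\Lambda.$$

Every possible data set has positive probability under some population. So the series defining $g$ converges absolutely at every data set, and expectations may be taken term by term. Finally, (11) gives

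$$\mathbb E(e_0g)\ge\sum_B(\beta-\beta P)(B)1_B=\sum_B\alpha(B)1_B+\Lambda\ge\sum_B\alpha(B)1_B+\frac{\mathbb E(g^2)}{2C_0\|\alpha\|}.$$

This proves the lemma with $K=2C_0$. ∎
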